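# Rank-Sensitive Computation of Minimal Kernel Bases and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F\in\mathbb K[x]^{m\times n}$ have rank $r$, and let $s$ be a nonnegative shift which bounds its row degrees and has sum at most $D$. Labahn, Neiger, Vu, and Zhou (ISSAC 2022) compute the rank profile of $F$ in $\tilde O(r^{\omega-2}n(m+D))$ operations and ask for rank-sensitive kernel algorithms. We first prove that, over an infinite field, computing an $s$-minimal kernel basis requires $\Omega(rD\kappa^{\omega-2})$ operations whenever $\kappa=\min(m,\sqrt{rD})$ is at least $60r$. Their bound therefore cannot extend to this problem unless $\omega=2$. We then give a deterministic algorithm, over any field, which returns such a basis in sparse form for the sum of these two costs, up to logarithmic factors. In characteristic zero, we also show that finding a single kernel vector of degree less than $\delta$, for matrices with $r$ columns and degree $d\ge10\delta$, requires $\Omega((rd)^\omega/\delta^{\omega-1})$ operations. This exponent is attained when there are more than $r(d+\delta)/\delta$ rows.

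## 1 Introduction

We study how the cost of computing the left kernel of $F\in\mathbb K[x]^{m\times n}$ depends on its rank $r$. Let $s$ be a nonnegative shift bounding the row degrees of $F$, with sum at most $D$. Building on Zhou, Labahn, and Storjohann [15], Labahn, Neiger, Vu, and Zhou [8] compute an $s$-weak Popov kernel basis in $\tilde O(m^{\omega-2}(m+n)(m+D))$ operations. From this they derive a rank profile algorithm of cost
$$\tilde O(r^{\omega-2}n(m+D)).\tag{1}$$
Their first open problem is to obtain rank-sensitive costs for other computations, starting with kernel bases. Output size does not rule out (1): as we will see, there is always an $s$-minimal kernel basis with $O(r(m+D))$ nonzero coefficients.

The known upper bounds do not reach (1). For degree $d$, $m\ge n$, and the uniform shift, the algorithm of [15] costs $\tilde O(m^\omega\lceil nd/m\rceil)$. For other shifts, one can select $r$ independent columns and compute an approximant basis at an order $\tau$ exceeding the $s$-degrees of the kernel basis, in $\tilde O(m^\omega+m^{\omega-1}r\tau)$ operations [6]. The randomized algorithm of Storjohann and Villard [13] is rank-sensitive, but the independent kernel vectors that it returns need not form a minimal basis.

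Concerning lower bounds, Bürgisser, Karpinski, and Lickteig [4] showed that kernel bases of constant matrices have the exponent $\omega$ of matrix multiplication. Jeannerod, Neiger, and Villard [6, Lem. 2.7] reduce polynomial matrix multiplication to the computation of Popov approximant bases. In both cases the rank of the input is proportional to its dimensions, so these results are compatible with (1).

Our main contribution is to determine the term that must be added to (1). Let $\kappa=\min(m,\sqrt{rD})$. Over any field, an $s$-weak Popov kernel basis can be computed deterministically, in sparse form, using
$$\tilde O\big(r^{\omega-2}n(m+D)+rD\kappa^{\omega-2}\big)\tag{2}$$
operations (Theorem 5.1). If $\kappa<60r$, the first term absorbs the second. If $\kappa\ge60r$ and $\mathbb K$ is infinite, every algebraic algorithm, even a randomized one, needs $\Omega(rD\kappa^{\omega-2})$ operations (Corollary 3.3). This settles the exponent whenever the second term dominates, for instance when in addition $n\in O(r)$ and $m\in O(D)$.

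For example, take one column with $m-2$ entries of degree $m$ and two of degree $m^2$. The earlier bounds for $s$-minimal bases give $\tilde O(m^{\omega+1})$, while (1) would give $\tilde O(m^2)$. The true exponent of $m$ is $\omega$. A recent preprint of OpenAI, quoted in [5], announces $\omega=9/4$ over $\mathbb C$. Our proofs do not use this value.

The lower bound comes from the small degree of the output and requires no normal form. For $r$ columns, degree $d\ge10\delta$, and $k=rd/\delta$, any $\nu$ independent kernel vectors of degree less than $\delta$ cost $\Omega(\delta(\nu k^2)^{\omega/3})$ over an infinite field (Theorem 3.1). In characteristic zero one such vector already costs $\Omega(\delta k^\omega)$, however many rows are available. This is tight for $m>r(d+\delta)/\delta$ (Theorem 3.4).

The first proof differentiates the kernel equation, in the spirit of [4, 14]. The second extends to block Hankel matrices an argument of Andrews and Forbes [2] and Andrews [1] on determinantal ideals.

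Our algorithm starts, as in [15], by discarding the kernel rows found in approximant bases. Multiplying the successive bases together would be too costly, so we use them only to learn the degrees of the kernel basis and to describe parts of the row space by few generators. A second pass then builds the basis from high degrees to low degrees.

*Outline.* Section 2 collects definitions and known results. Section 3 proves the lower bounds. Section 4 establishes the degree properties behind the algorithm, which is given in Section 5. We close with open questions.

## 2 Preliminaries

### 2.1 Notation and cost model

We write $\mathcal K(F)$ for the left kernel of $F$, $F_E$ for its rows indexed by $E$, and $|s|$ for the sum of a tuple. The $s$-degree of a row vector $p$ is $\operatorname{rdeg}_s(p)=\max_j(\deg p_j+s_j)$. A shift $s$ is *admissible* for $F$ if $s\ge0$ and $s\ge\operatorname{rdeg}(F)$. In that case $\deg(pF)\le\operatorname{rdeg}_s(p)$. We assume $F\ne0$.

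Costs count operations in $\mathbb K$, and $\tilde O$ hides logarithmic factors. As usual, upper bounds written with $\omega$ are to be read with any fixed larger exponent. Our lower bounds hold with $\omega$ itself and with absolute constants.

For lower bounds, an *algorithm of cost $L$* is a finite family of straight-line programs over $\mathbb K$ such that, on each input, at least one program returns a correct answer. Each program has at most $L$ operations $+,-,\times,/$, and each output coefficient is an input, a constant, or a computed value. This covers computation trees with arbitrary free tests. It also covers random choices from a finite set, with any positive success probability.

Suppose that $\mathbb K$ is infinite and the inputs are Zariski dense in an affine space. Then one of the programs is correct on a dense set. Any polynomial identity required of the output thus holds for the rational functions computed by this program, which we call a *generic program*.

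### 2.2 Leading monomials and Popov bases

Order the monomials $x^ae_j$ of $\mathbb K[x]^{1\times m}$ by their $s$-degree $a+s_j$, and then by $j$. The *pivot index* of a nonzero vector is the index $j$ of its largest, or *leading*, monomial. A matrix without zero rows is *$s$-weak Popov* if its pivot indices strictly increase.

A monomial is *standard* for a module if it is not the leading monomial of any element of that module. A vector is standard if all its monomials are. Each vector $y$ is congruent modulo the module to a unique standard vector, whose monomials do not exceed the leading monomial of $y$.

The nonstandard monomials are the multiples of the leading monomials of any $s$-weak Popov basis. The *$s$-Popov basis* is the one in which each row is its leading monomial minus a standard vector.

A basis $A$ with $t=\operatorname{rdeg}_s(A)$ is *$s$-minimal* if it has the predictable degree property: $\operatorname{rdeg}_s(yA)=\operatorname{rdeg}_t(y)$ for all $y$. Weak Popov bases are minimal. We use two further properties.

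* **(P1)** If $A$ is square and $s$-weak Popov, and $P$ is $\operatorname{rdeg}_s(A)$-weak Popov, then $PA$ is $s$-weak Popov with the same pivot indices as $P$ [8, Lem. 2.4 and 2.5].
* **(P2)** For admissible $s$, the $s$-degrees of an $s$-minimal basis of $\mathcal K(F)$ sum to at most $|s|$. The degrees of a $0$-minimal basis sum to at most $r\deg F$ [8, Thm. 3.3].

### 2.3 Known algorithms

The following algorithms are deterministic and work over any field.

* **(A1)** One can find $r$ independent columns of $F$ within the cost (1). They have the same left kernel as $F$ [8, Lem. 3.1 and Cor. 5.2].
* **(A2)** For a matrix with both dimensions in $\Theta(c)$ and an admissible shift $w$, a $w$-weak Popov kernel basis costs $\tilde O(c^{\omega-1}(c+|w|))$ [8, Thm. 4.1].
* **(A3)** For $H\in\mathbb K[x]^{b\times r}$ and any shift, the Popov basis of the approximant module $\{p: pH=0\bmod x^U\}$ costs $\tilde O(b^\omega+b^{\omega-1}rU)$. Its column degrees are at most $U$ and sum to at most $rU$ [6].
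* **(A4)** For any shift, the Popov form of a nonsingular $c\times c$ matrix $A$ costs $\tilde O(c^{\omega-1}(c+|\operatorname{rdeg}A|))$ [10, Thm. 1.3].
* **(A5)** If $A,B$ have dimensions at most $c$, with $t\ge0$, $\operatorname{rdeg}_tA\le t$ and $\operatorname{rdeg}B\le t$, then $AB$ costs $\tilde O(c^{\omega-1}(c+|t|))$ [15, Thm. 3.7].

### 2.4 Tensors and fixed points

Let $\langle a,b,c\rangle$ be the tensor of the product of an $a\times b$ matrix by a $b\times c$ matrix. Schönhage's inequality [11] states that if $\bigoplus_i\langle a_i,b_i,c_i\rangle$ has border rank at most $\rho$, then
$$\textstyle\sum_i(a_ib_ic_i)^{\omega/3}\le\rho.\tag{3}$$
The exponent $\omega$ is unchanged by field extension [3, Ch. 15].

We also use Borel's fixed point theorem: over an algebraically closed field, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. See [9] for its use in tensor lower bounds.

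### 2.5 Example

Let $F=[x^2\;\;x^2+1\;\;x\;\;x^5]^{\mathsf T}$ and $s=(2,2,1,5)$. The $s$-Popov kernel basis is
$$\begin{bmatrix}-x&x&-1&0\\-1&0&x&0\\-x^3&0&0&1\end{bmatrix}.$$
Its leading monomials are $xe_2$, $xe_3$, $e_4$, of $s$-degrees $3,2,5$. The standard monomials are $e_2$, $e_3$, and all $x^ae_1$.

## 3 Lower bounds for kernel vectors of small degree

In this section $\mathbb K$ is infinite.

### 3.1 Several independent vectors

**Theorem 3.1.** *Let $\delta,\nu\ge1$, $d\ge10\delta$, and $k=rd/\delta$. Suppose that an algorithm returns $\nu$ vectors of $\mathcal K(F)$, linearly independent over $\mathbb K[x]$ and of degree less than $\delta$, for a Zariski dense set of matrices $F\in\mathbb K[x]^{m\times r}$ of degree at most $d$. Then its cost is $\Omega(\delta(\nu k^2)^{\omega/3})$.*

The algorithm may choose freely among many valid outputs. The next lemma lets us extract matrix products whatever its choice.

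**Lemma 3.2.** *Let $\mathcal S\subseteq(\mathbb K^{a\times b})^h$ be a subspace of dimension at least $hab/8$. Set $a'=\lceil a/32\rceil$ and $b'=\lceil b/32\rceil$. There are a set $I$ of $\lceil h/16\rceil$ indices and matrices $P_i,Q_i$ such that $(A_i)_i\mapsto(P_iA_iQ_i)_{i\in I}$ maps $\mathcal S$ onto $(\mathbb K^{a'\times b'})^I$.*

*Proof.* Surjectivity is an open condition on the $P_i,Q_i$ and $\mathbb K$ is infinite, so we may pass to the algebraic closure. The subspaces of dimension $\dim\mathcal S$ for which the conclusion fails form a closed subset of the Grassmannian. This subset is stable under $(A_i)\mapsto(U_iA_iV_i)$, for invertible upper triangular $U_i$ and lower triangular $V_i$. If it is nonempty, it contains a fixed subspace.

Diagonal matrices act on the matrix units by distinct characters, so this subspace is spanned by matrix units. By triangular invariance, their positions form a Young diagram in each of the $h$ blocks. At least $h/16$ of the diagrams have at least $ab/16$ cells.

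A diagram missing the cell $(a',b')$ lies in the union of the first $a'-1$ rows and the first $b'-1$ columns, so it has fewer than $ab/16$ cells. Hence at least $h/16$ diagrams contain the full $a'\times b'$ corner. The conclusion then holds for the fixed subspace, a contradiction. ∎

*Proof of Theorem 3.1.* A generic program, of length at most $L$, computes a $\nu\times m$ matrix $N(F)$ of degree less than $\delta$ in $x$ such that $N(F)F=0$ identically. Fix an input $F^0$ at which it runs and at which $N^0=N(F^0)$ has rank $\nu$.

Substitute $F=F^0+X+Y$ and expand all values as power series in the coefficients of $X$ and $Y$. The parts of bidegree $(1,1)$ satisfy
$$(uv)_{11}=u_{00}v_{11}+u_{11}v_{00}+u_{10}v_{01}+u_{01}v_{10}.$$
A quotient $w=u/v$ is handled by applying this to $u=wv$. By induction, all these parts lie in the span of $2L$ products of a linear form in $X$ and a linear form in $Y$. The part $B(X,Y)$ of $N$ of bidegree $(1,1)$ therefore has tensor rank at most $2L$.

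Let $\Lambda$ be the differential of $N$ at $F^0$. The kernel equation gives
$$\Lambda(X)F^0=-N^0X,\qquad \Lambda(X)Y+\Lambda(Y)X=-B(X,Y)F^0.\tag{4}$$
Put $d'=\lfloor d/2\rfloor$. Restrict $X$ to degree less than $d'-\delta$, and take $Y=x^{d'}Y'$ with $\deg Y'\le d/2$. Then $\Lambda(Y)X$ has degree less than $d'$. Reading the higher coefficients in (4) shows that $(X,Y')\mapsto\Lambda(X)Y'$ has rank at most $2L$.

Write $F^0=\sum_jx^{j\delta}V_j$ with $\deg V_j<\delta$, and let $V=[V_0\;V_1\;\cdots]$. This matrix has $k_1=r\lceil(d+1)/\delta\rceil$ columns, where $k\le k_1\le r(d+\delta)/\delta$. Let $\mathcal S$ be the space of the matrices $\Lambda(X)V$ for the restricted $X$. They have size $\nu\times k_1$ and degree less than $2\delta$.

By (4), $N^0X$ is a linear function of $\Lambda(X)V$. The map $X\mapsto N^0X$ is injective on matrices supported on the rows that correspond to $\nu$ independent columns of $N^0$. Hence
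$$\dim\mathcal S\ \ge\ \nu r(d'-\delta)\ \ge\ \nu r(d+\delta)/4\ \ge\ 2\delta\nu k_1/8 .$$

Now let $\beta=\lfloor d/(8\delta)\rfloor$ and take
$$\textstyle Y'=V\sum_{0\le j<\beta}x^{4\delta j}Z_j,\qquad Z_j\in\mathbb K[x]^{k_1\times r},\quad\deg Z_j<2\delta .$$
Its degree is less than $4\delta\beta\le d/2$. For $A=\Lambda(X)V$, the products $AZ_j$ occupy disjoint ranges of degrees in $\Lambda(X)Y'$. Thus $(A,Z)\mapsto AZ$ has rank at most $2L$, where $A\in\mathcal S$ and $Z=[Z_0\;Z_1\;\cdots]$ is any matrix of degree less than $2\delta$ with $k_1$ rows and $r\beta\ge k/16$ columns.

Evaluate at $2\delta$ distinct points. This embeds $\mathcal S$ in $(\mathbb K^{\nu\times k_1})^{2\delta}$, and the values of $Z$ at these points are arbitrary. Apply Lemma 3.2 and choose $A$ through a linear section of the resulting surjection. At each point $i\in I$, take the value of $Z$ of the form $Q_iZ'_i$ and multiply the product on the left by $P_i$. We obtain the direct sum of $\lceil\delta/8\rceil$ copies of
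$$\langle\lceil\nu/32\rceil,\ \lceil k_1/32\rceil,\ r\beta\rangle,$$
which therefore has rank at most $2L$. The theorem follows from (3). ∎

### 3.2 Minimal bases

**Corollary 3.3.** *Let $n\ge r$ and $\kappa=\min(m,\sqrt{rD})\ge60r$. An algorithm which computes an $s$-minimal kernel basis, for all $m\times n$ matrices of rank $r$ and admissible shifts with $|s|\le D$, has cost $\Omega(rD\kappa^{\omega-2})$.*

*Proof.* Set $\mu=\lfloor\kappa\rfloor$, $d=\lfloor D/\mu\rfloor$, and $\delta=\lceil4rd/\mu\rceil$. Since $D/\mu\ge\mu/r\ge60$, we have $d\ge D/(2\mu)$ and $rd\ge\mu/2$. It follows that $\delta\le6rd/\mu\le d/10$.

Take any $F'\in\mathbb K[x]^{\mu\times r}$ of rank $r$ and degree at most $d$, and pad it with zero rows and columns. Use the shift $d$ on its $\mu$ rows and $0$ on the others. By (P2), a $0$-minimal basis of $\mathcal K(F')$ has at least $\mu-r-rd/\delta\ge\mu/2$ rows of degree less than $\delta$.

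By predictable degrees, these rows, once padded, are combinations of the output rows of $s$-degree less than $d+\delta$. The first $\mu$ entries of such an output row form a vector of $\mathcal K(F')$ of degree less than $\delta$. Hence $\nu=\lceil\mu/2\rceil$ of those vectors are independent.

There are finitely many ways to select them, so Theorem 3.1 applies, with $k\ge\mu/6$. The cost is $\Omega(\delta\mu^\omega)=\Omega(rD\kappa^{\omega-2})$. ∎

For $r=n=1$ and $m\ge\sqrt D$ this is $\Omega(D^{\omega/2})$, whereas (1) is $\tilde O(m+D)$.

*Remark.* Approximants of $F'$ at order $2d$ which have degree less than $\delta$ lie in the kernel. The same proof therefore gives $\Omega(\mu^{\omega-1}rd)$ for $0$-minimal approximant bases of $\mu\times r$ matrices at order $2d$, whenever $60r\le\mu\le2rd$. This matches (A3), including in rank one.

### 3.3 A single vector

**Theorem 3.4.** *Let $\delta\ge1$, $d\ge10\delta$, and $k=rd/\delta$. Consider the problem of finding a nonzero vector of degree less than $\delta$ in $\mathcal K(F)$, for $F\in\mathbb K[x]^{m\times r}$ of degree at most $d$.*

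1. *In characteristic zero, for every $m$, an algorithm that solves it on a Zariski dense set of inputs has cost $\Omega(\delta k^\omega)$.*
2. *If $m>r(d+\delta)/\delta$, it can be solved for all inputs in $\tilde O(\delta k^\omega)$ operations.*

*Proof.* For the second item, keep $\lfloor r(d+\delta)/\delta\rfloor+1\in O(k)$ rows. A solution exists by counting unknowns and equations. The $0$-Popov approximant basis at order $d+\delta$ then has a row of degree less than $\delta$, and this row is in the kernel. The cost follows from (A3).

For the first item, take a generic program of length at most $L$ and extend $\mathbb K$ to its algebraic closure. Compute numerators and denominators separately, and scale the output by the product of all denominators. This gives $p\ne0$ with $pF=0$, whose coefficients are polynomials in those of $F$. Each coefficient can be computed without divisions, using at most $4L$ multiplications. Let $g$ be a nonzero one.

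**A block Hankel system.** Write $p=\sum p_ux^u$ and $F=\sum F^{(u)}x^u$. For $0\le w\le2\delta-2$, let $H_w$ be the horizontal concatenation of the $F^{(2\delta j+w)}$ for $0\le j<\lfloor d/(2\delta)\rfloor$. It has $k_0=r\lfloor d/(2\delta)\rfloor\ge\max(5,k/4)$ columns.

The entries of the $H_w$ are distinct input variables. Fix all other variables to constants that keep $g$ nonzero. The coefficients of degree $2\delta j+\delta-1+v$ in $pF=0$ give
$$\pi\,\mathcal H=0,\qquad \pi=[p_{\delta-1}\;\cdots\;p_0],\qquad\mathcal H=[H_{u+v}]_{0\le u,v<\delta}.$$
Choose distinct $\xi_1,\dots,\xi_{2\delta-1}$ and make the invertible linear change of variables $H_w=\sum_a\xi_a^wX_a$. Since each matrix $[\xi_a^{u+v}]_{u,v}$ has rank one, we get $\operatorname{rank}\mathcal H(X)\le\sum_a\operatorname{rank}X_a$.

Suppose that $\pi(X)\ne0$ at some point $X$. Differentiating $\pi\mathcal H=0$ shows that $\pi(X)\mathcal H(Y)$ is in the row space of $\mathcal H(X)$ for every direction $Y$. The map $Y\mapsto\pi(X)\mathcal H(Y)$ is onto $\mathbb K^{\delta k_0}$. Indeed, for a nonzero scalar sequence $(c_u)$, the map $(h_w)\mapsto(\sum_uc_uh_{u+v})_{v<\delta}$ is in echelon form and hence onto, and this applies to each column of the blocks separately. So $\mathcal H(X)$ has rank $\delta k_0$. We conclude that $g$ vanishes on
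$$\textstyle\mathcal Z=\{X:\ \sum_a\operatorname{rank}X_a<\delta k_0\}.$$

**A product of minors.** This step and the next follow [1, 2], which treat a single matrix. Among the polynomials of degree at most $\deg g$, let $\mathcal C$ be the Zariski closure of those computable without divisions using at most $4L$ nonscalar multiplications. The elements of $\mathcal C$ that vanish on $\mathcal Z$ form a closed cone containing $g$.

This cone is stable under $(X_a)\mapsto(U_aX_aV_a)$, for invertible lower triangular $U_a$ and upper triangular $V_a$. By Borel's theorem it contains an eigenvector $g_0\ne0$ of this group.

The tuples with all leading principal minors nonzero form one dense orbit, so $g_0$ has no zero among them. These minors are irreducible. Hence, up to a scalar, $g_0$ is a product of leading principal minors of the $X_a$.

Let $\ell_a$ be the largest order of a minor of $X_a$ in this product, or $0$ if there is none. Since $g_0$ does not vanish at $X_a=\operatorname{diag}(I_{\ell_a},0)$, we have $\sum_a\ell_a\ge\delta k_0$.

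**A direct sum.** Put $n_a=\lfloor\ell_a/3\rfloor$. For $X_a$, substitute the rectangular identity matrix with its leading block replaced by
$$\begin{bmatrix}I&A_a&0\\0&I&B_a\\C_a&0&I\end{bmatrix},$$
where $A_a,B_a,C_a$ are $n_a\times n_a$ matrices of variables. The leading minor of order $j$ is $1$ for $j\le2n_a$. For larger $j$, it is the leading minor of order $\min(j-2n_a,n_a)$ of $I+C_aA_aB_a$. The part of $g_0$ which is trilinear in $(A,B,C)$ is therefore
$$\textstyle\sum_a\sum_{i=1}^{n_a}c_{a,i}\,(C_aA_aB_a)_{ii},$$
where $c_{a,i}\ge1$ counts the factors that are minors of $X_a$ of order at least $2n_a+i$. In characteristic zero this tensor is isomorphic to $\bigoplus_a\langle n_a,n_a,n_a\rangle$.

Consider any division-free program with $M$ nonscalar multiplications. As in Section 3.1, the $(B,C)$-bilinear parts of its values lie in the span of $2M$ rank-one forms, and likewise for the other two pairs. By the product rule, each trilinear part is a sum of these $6M$ forms, each multiplied by a linear form in the remaining variables. It thus has rank at most $6M$.

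Passing to the closure, the direct sum above has border rank at most $24L$. Finally, $\sum_an_a\ge\delta(k_0-4)/3\ge\delta k_0/15$. By (3) and convexity,
$$\textstyle24L\ \ge\ \sum_an_a^\omega\ \ge\ 2\delta\,(k_0/30)^\omega.\qquad∎$$

## 4 Degree properties of the kernel and the row space

From now on $\mathbb K$ is arbitrary. In this section $F\in\mathbb K[x]^{m\times r}$ has rank $r$, the shift $s$ is admissible, and $D=|s|$.

Let $t_i$ be the $s$-degree of the row with pivot index $i$ in the $s$-Popov basis of $\mathcal K(F)$. Set $t_i=\infty$ for the $r$ other indices. For $T\ge0$, define
$$E_T=\{i:t_i\ge T\},\qquad M_T=\{pF:\operatorname{rdeg}_s(p)<T\}.$$
In particular $E_0=\{1,\dots,m\}$ and $M_0=\{0\}$.

**Lemma 4.1.** *Let $T\ge1$ and $\alpha\in\mathbb K$, and let $A$ be an $s$-weak Popov basis of $\{p:pF=0\bmod(x-\alpha)^T\}$.*

1. *The set $E_T$ has at most $r+D/T$ elements.*
2. *At most $rT$ standard monomials of $\mathcal K(F)$ have $s$-degree less than $T$.*
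3. *Row $i$ of $A$ has $s$-degree less than $T$ if and only if $i\notin E_T$. In that case it lies in $\mathcal K(F)$ and has $s$-degree $t_i$.*

*Proof.* The first item follows from (P2). For the second, the products of these monomials with $F$ are $\mathbb K$-linearly independent vectors of length $r$ and degree less than $T$.

For the third, row $i$ has the least $s$-degree among the approximants with pivot index $i$, so its $s$-degree is at most $t_i$. If that degree is less than $T$, the product of the row with $F$ has degree less than $T$ and must vanish. Its $s$-degree is then also at least $t_i$. ∎

For $T\ge1$, choose such bases $A^{(0)},A^{(1)}$ at the points $0$ and $1$, and set
$$Z=\begin{bmatrix}A^{(0)}_{E_T}\\A^{(1)}_{E_T}\end{bmatrix},\qquad\Gamma_T=ZF,\qquad\gamma_T=\operatorname{rdeg}_s(Z).$$
For $T=0$ these are empty. The matrix $\Gamma_T$ has only $2\,\#E_T$ rows, yet it describes $M_T$ up to a factor $3$ in the degree.

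**Lemma 4.2.** $M_T\subseteq\{q\Gamma_T:\operatorname{rdeg}_{\gamma_T}(q)<3T\}\subseteq M_{3T}$.

*Proof.* The case $T=0$ and the second inclusion are immediate. Write $1=ax^T+b(x-1)^T$ with $\deg a,\deg b<T$, and let $\operatorname{rdeg}_s(p)<T$. The vectors $ax^Tp$ and $b(x-1)^Tp$ are approximants at $0$ and at $1$, of $s$-degree less than $3T$. Express them in $A^{(0)}$ and $A^{(1)}$ using predictable degrees, add, and multiply by $F$. The rows outside $E_T$ contribute zero. ∎

The next result finds the high-degree part of a standard preimage from a matrix with few rows.

**Theorem 4.3.** *Let $T\ge0$ and $E=E_T$. Let $V$ have rows $v_i\in M_{u_i+1}$, where $u_i\ge3T$. Set*
$$H=\begin{bmatrix}F_E\\\Gamma_T\\V\end{bmatrix},\qquad w=(s_E,\gamma_T,u).$$
*For each $i$, the $w$-Popov basis of $\mathcal K(H)$ has a row $(-p_i,-q_i,e_i)$ of $w$-degree $u_i$, whose leading monomial is the $e_i$ of the third block. Let $\hat p_i$ consist of the terms of $p_i$ of $s$-degree at least $3T$. Then $\hat p_i$, extended by zeros outside $E$, is standard for $\mathcal K(F)$, and $v_i-\hat p_iF_E\in M_{3T}$.*

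*Proof.* Let $y$ be any vector, and let $y'$ be its standard form modulo $\mathcal K(F)$. A monomial of $y'$ with index $j\notin E$ has $s$-degree less than $t_j<T$. By Lemma 4.2,
$$yF=y'_EF_E+q\Gamma_T\quad\text{for some $q$ with }\operatorname{rdeg}_{\gamma_T}(q)<3T.\tag{5}$$
We apply (5) in three ways. Recall that ties in $w$-degree are won by the later block.

(a) Take $y$ with $yF=v_i$ and $\operatorname{rdeg}_s(y)\le u_i$. Then $(-y'_E,-q,e_i)\in\mathcal K(H)$ has leading monomial $e_i$ in the third block.

(b) Let $x^ae_j$ be a monomial of the second block of $w$-degree at least $3T$, and take $y=x^ae_jZ$. Then $(-y'_E,x^ae_j-q,0)\in\mathcal K(H)$ has that leading monomial.

(c) Let $y$ be a monomial with index in $E$, of $s$-degree at least $3T$, and nonstandard for $\mathcal K(F)$. Then $(y_E-y'_E,-q,0)\in\mathcal K(H)$ has leading monomial $y$.

By (a), the Popov basis has a row with leading monomial $e_i$, and its other monomials are standard for $\mathcal K(H)$. By (a) again, none of them lies in the third block. By (b), $\operatorname{rdeg}_{\gamma_T}(q_i)<3T$. By (c), $\hat p_i$ is standard for $\mathcal K(F)$. Finally,
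$$v_i-\hat p_iF_E=(p_i-\hat p_i)F_E+q_i\Gamma_T\in M_{3T}.\qquad∎$$

## 5 Computing a minimal kernel basis

### 5.1 Algorithm

**Theorem 5.1.** *Let $F\in\mathbb K[x]^{m\times n}$ have rank $r\ge1$, let $s$ be admissible with $|s|\le D$, and let $\kappa=\min(m,\sqrt{rD})$. Algorithm 2 returns an $s$-weak Popov basis of $\mathcal K(F)$, as a list of at most $m+r(m+D)$ nonzero coefficients with their positions. It is deterministic and uses $\tilde O(r^{\omega-2}n(m+D)+rD\kappa^{\omega-2})$ operations in $\mathbb K$.*

We may assume $D=|s|$. Let $T^*\ge1$ be the least power of two with $rT^*\ge D$. The *scales* are $0,1,2,4,\dots,T^*$, and $T^+$ denotes the scale following $T$.

**Algorithm 1** PopovKernel$(F,s)$

*Input:* $F\in\mathbb K[x]^{m\times r}$ of rank $r$, and an admissible shift $s$.
*Output:* the $s$-Popov basis of $\mathcal K(F)$.

1. *(Upward pass.)* For $\alpha\in\{0,1\}$, set $(G,\gamma)\gets(F,s)$. Then, for each scale $T<T^*$ in increasing order:
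   * compute the $\gamma$-Popov basis $P$ of $\{y:\ y\,(x-\alpha)^{-T}G=0\bmod(x-\alpha)^{T^+-T}\}$;
   * set $(G,\gamma)\gets(PG,\operatorname{rdeg}_\gamma P)$;
   * for each $i$ with $\gamma_i<T^+$, record $t_i=\gamma_i$ and delete row $i$ (the other rows keep their labels);
   * store $(G,\gamma)$ as one half of $(\Gamma_{T^+},\gamma_{T^+})$.
2. Compute a $\gamma$-weak Popov kernel basis of the last $G$. Read the remaining $t_i$ from its pivot indices and $\gamma$-degrees.
3. For each $i$ with $t_i<\infty$, set $y_i\gets0$ and $v_i\gets x^{t_i-s_i}e_iF$.
4. *(Downward pass.)* For each scale $T$ in decreasing order, and for the indices with $3T\le t_i<\infty$:
   * set $u_i=t_i$ if $T=T^*$, and $u_i=3T^+-1$ otherwise;
   * compute the vectors $\hat p_i$ of Theorem 4.3 simultaneously;
   * set $y_i\gets y_i+\hat p_i$ and $v_i\gets v_i-\hat p_iF_{E_T}$.
5. Return the rows $x^{t_i-s_i}e_i-y_i$.

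**Algorithm 2** KernelBasis$(F,s)$

1. Replace $F$ by $r$ independent columns.
2. If $m\le\sqrt{rD}$, return PopovKernel$(F,s)$.
3. Let $T_0\ge1$ be the least power of two with $rT_0^2\ge D$. Order the rows by $(s_i,i)$. Call row $i$ *redundant* if $s_i<T_0$ and it is a $\mathbb K$-linear combination of earlier rows.
4. Express each redundant row in terms of earlier nonredundant rows. This gives a kernel vector $e_i-\sum_jc_{ij}e_j$.
5. Apply PopovKernel to the nonredundant rows. Return its rows, extended by zeros, together with those of Step 4, sorted by pivot index.

### 5.2 Proof of correctness

**Upward pass.** Fix $\alpha$. We claim that at scale $T$ we have $G=A_{E_T}F$ and $\gamma=\operatorname{rdeg}_s(A_{E_T})$, for some $s$-weak Popov approximant basis $A$ modulo $(x-\alpha)^T$. This holds at $T=0$ with $A=I$.

The rows of $AF$ outside $E_T$ vanish. Replacing $A_{E_T}$ by $PA_{E_T}$ therefore gives an approximant basis at order $T^+$, which is $s$-weak Popov by (P1). By Lemma 4.1, the deleted rows are those that leave $E_T$, and their $t_i$ are recorded correctly. This proves the claim. The matrix $A$ itself is never computed.

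In the same way, the basis of Step 2 multiplied by $A_{E_{T^*}}$, together with the other rows of $A$, is an $s$-weak Popov basis of $\mathcal K(F)$ up to row order. Thus all $t_i$ are found.

**Downward pass.** We maintain that $y_i$ is standard, that $v_i=(x^{t_i-s_i}e_i-y_i)F$, and that $v_i\in M_{3T}$ once scale $T$ has been processed. Initially $v_i\in M_{t_i+1}$.

An index with $t_i<3T$ has not yet been modified, so it satisfies the last condition. For the other indices we have $u_i\ge3T$ and $v_i\in M_{u_i+1}$, so Theorem 4.3 preserves all three conditions.

After scale $0$, every $v_i$ is zero. Each returned row is then a kernel vector equal to $x^{t_i-s_i}e_i$ minus a standard vector. It is thus a row of the Popov basis.

**Algorithm 2.** The vector of Step 4 has leading monomial $e_i$ and involves no other redundant index. Subtracting multiples of these vectors from any element of $\mathcal K(F)$ leaves a kernel vector of the nonredundant rows, which still have rank $r$. The output therefore generates $\mathcal K(F)$, and its pivot indices are distinct.

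An output row of $s$-degree $t$ has at most $1+r(t+1)$ nonzero coefficients. For Popov rows this is Lemma 4.1. For the rows of Step 4, it holds because the earlier nonredundant rows are independent over $\mathbb K$ and have degree at most $t$. Summing and using (P2) gives the stated size.

### 5.3 Proof of complexity

We need two subroutines. The first uses partial linearization [12].

**Lemma 5.2.** *Let $P$ have at most $b$ rows and columns, and let $G$ have $r$ columns. Suppose that both have degree at most $U$, where $U\ge1$, and that the degrees of the nonzero columns of $P$ sum to at most $rU$. Then $PG$ costs $\tilde O(b^\omega+b^{\omega-1}rU)$.*

*Proof.* If $b\le r$, use $\lceil r/b\rceil$ square products of degree $U$. Otherwise let $h=\lceil rU/b\rceil$, and cut the columns of $P$ into pieces of degree less than $h$. There are at most $2b$ pieces. Thus $PG=\bar P\bar G$, where the rows of $\bar G$ are rows of $G$ multiplied by powers of $x$, and $\deg\bar G\le2U$.

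Cut the columns of $\bar G$ in the same way, into at most $r(2U/h+1)\le3b$ pieces. One product of dimension $O(b)$ and degree less than $h$ remains. ∎

**Lemma 5.3.** *Let $H$ have $O(r)$ rows, $r$ columns, and rank $r$, and let $w$ be admissible. The $w$-Popov basis of $\mathcal K(H)$ costs $\tilde O(r^{\omega-1}(r+|w|))$.*

*Proof.* Compute a weak Popov basis $K$ by (A2), and let $t=\operatorname{rdeg}_wK$, so that $|t|\le|w|$. The Popov basis is $QK$ for a unimodular $Q$ with $\operatorname{rdeg}_tQ=t$. Let $K'$ be the square submatrix formed by the pivot columns of $K$. Then $QK'$ is the Popov form of $K'$ for the corresponding subshift, and we compute it by (A4).

The kernel of $\left[\begin{smallmatrix}K'\\-QK'\end{smallmatrix}\right]$ has the $(t,t)$-weak Popov basis $[Q\;\;I]$. Hence (A2) returns $[WQ\;\;W]$ for some $W$ whose row $i$ has leading monomial $e_i$ for the shift $t$. After scaling the rows, $W=I-N$ with $\operatorname{rdeg}_tN\le t$, and $N_{ij}\ne0$ only if $e_j<e_i$.

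So $N$ is nilpotent and $W^{-1}=\prod_j(I+N^{2^j})$. A logarithmic number of products (A5) now gives $Q$ and $QK$. ∎

**Proposition 5.4.** *Algorithm 1 costs $\tilde O(m^\omega+m^{\omega-2}rD)$.*

*Proof.* Put $\Delta=m+D$, so that $rT^*\le2\Delta$. Call a pair $(b,U)$ *small* if $b\in O(m)$ and $bU\in O(\Delta)$. Since $r\le m$, both (A3) and Lemma 5.2 are within the announced cost for a small pair. By Lemma 4.1, $(\#E_T,\max(T,1))$ is small at every scale. There are $O(\log(2\Delta))$ scales.

*Step 1.* The run at $\alpha=1$ reduces to one at $\alpha=0$ by Taylor shifts, which have quasi-linear cost. Each $P$ comes from (A3) with a small pair. It increases $|\gamma|$ by at most $r(T^+-T)$. Hence $|\gamma|\le3\Delta$ throughout, and $\operatorname{rdeg}G\le\gamma$.

To compute $PG$, split $G$ by degree into the slices $[0,T^+)$ and $[U,2U)$, for $U=T^+,2T^+,4T^+,\dots$ up to $3\Delta$. Lemma 5.2 handles the first slice with a small pair.

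The slice $[U,2U)$ involves only rows $j$ of $G$ with $\gamma_j\ge U$. For such $j$, if $P_{ij}\ne0$ then row $i$ of $P$ has $\gamma$-degree at least $U$. So at most $\min(m,3\Delta/U)$ rows and columns of $P$ take part, and Lemma 5.2 again applies with a small pair.

*Steps 2 and 3.* The last $G$ has between $r$ and $2r$ rows, so Step 2 costs $\tilde O(r^{\omega-1}\Delta)$ by (A2). The vectors $v_i$ have $O(r\Delta)$ coefficients in total.

*Step 4.* The indices being treated belong to $E_T$, so $H$ has at most $4\,\#E_T$ rows. At $T=T^*$ this is at most $8r$, and $|w|\in O(\Delta)$. Lemma 5.3 then gives the cost $\tilde O(r^{\omega-1}\Delta)$.

For $T<T^*$, the required rows have $w$-degree less than $U=3T^+$. The kernel of $H$ and its approximant module at order $U$ have the same elements of $w$-degree less than $U$. They therefore have the same Popov rows in that range, and one call to (A3) with a small pair finds them.

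The new $v_i$ have degree less than $3T$. They are zero for $T=0$, and otherwise we compute them modulo $x^{3T}$. The matrix with rows $\hat p_i\bmod x^{3T}$ has column degrees summing to at most $6rT$. For $T=T^*$ this holds because it has at most $2r$ columns. For $T<T^*$ it follows from Lemma 4.1, since its monomials are standard and have $s$-degree less than $6T$. Lemma 5.2 thus applies with the small pair $(\#E_T,6T)$. ∎

It remains to analyze Algorithm 2. Step 1 costs (1). If $m\le\sqrt{rD}$, then $m^\omega\le m^{\omega-2}rD$ and Proposition 5.4 gives the result.

Otherwise $\kappa=\sqrt{rD}$, and we carry out Steps 3 and 4 in rounds $T=1,2,4,\dots,T_0$. Round $T$ takes the nonredundant rows already found, followed by the untreated rows with $s_i<T$. It computes a reduced echelon form of their coefficient vectors in $\mathbb K^{rT}$, which reveals the row rank profile and the required relations [7].

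The first round costs $O(mr^{\omega-1})$. A round with $T\ge2$ has at most $rT+2D/T$ rows and satisfies $rT<2\kappa$. Its cost is
$$O\big((rT+D/T)(rT)^{\omega-1}\big)\subseteq O(\kappa^\omega).$$

At most $rT_0+D/T_0\le r+3\kappa$ rows are nonredundant. By Proposition 5.4, Step 5 costs $\tilde O(r^\omega+\kappa^\omega)$. Since $\kappa^\omega=rD\kappa^{\omega-2}$, this proves Theorem 5.1. ∎

## 6 Topics for further research

We have shown that the second term of (2) is necessary. We make no such claim for the first, which is the cost of the rank profile algorithm of [8].

Our lower bounds concern algebraic algorithms over infinite fields and explicitly listed output coefficients. They leave open the cost over a fixed finite field, and the cost of a kernel basis given in factored form.

Finally, the proof of Theorem 3.4 uses characteristic zero only to ensure that the integers $c_{a,i}$ do not vanish. We do not know whether the same trade-off between degree and cost holds for a single vector in positive characteristic.
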